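# Minimax Bounds for Pooled Directional Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DEA estimator of a single directional distance has error of order $n^{-2/(r+1)}$, where $r$ counts inputs and outputs. We determine how far this can be improved by pooling distances, either over fixed units in a common direction or over directions at a fixed unit. The technology is convex and freely disposable. The sampling density is unknown. Near the relevant part of the frontier it is bounded away from zero and Hölder smooth of order at least $r(r-1)/4$. For every weighted sum of distances (of reciprocal distances, when directions vary), the minimax risk equals an explicit modulus of continuity, up to constants that do not depend on the weights. This holds both for $C^2$ frontiers with bounded curvature and for frontiers with no smoothness. With bounded curvature, averaging $J$ sufficiently separated distances gains a factor $J^{-2/(r+3)}$, rather than $J^{-1/2}$. Averaging over a flat $k$-dimensional family gives error $n^{-2(r+3)/((r+1)(l+4))}$, where $l=r-1-k$. Without smoothness of the frontier, the latter rate becomes $n^{-(r+l+3)/((l+2)(r+l+1))}$. A corrected DEA estimator attains the bounds.

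**Keywords:** Directional distances, data envelopment analysis, minimax lower bounds, modulus of continuity, convex support.

***JEL* Classification:** C13, C14

## 1 Introduction

The directional distance of Chambers et al. (1998) measures inefficiency along a ray chosen by the analyst. Simar, Vanhems and Wilson (2011), hereafter SVW, showed that its data envelopment analysis (DEA) estimator converges at the same rate as the radial estimators. With $r$ inputs and outputs and a smooth convex technology, the error is of order $n^{-2/(r+1)}$.

Two features of their paper suggest looking beyond one ray at a time. First, SVW stress that the direction is to some extent arbitrary, and many competing rules for choosing it exist (Wang et al., 2017). A natural response is to average over the acceptable directions. Second, distances in a common direction are additive, and SVW represent all of them through one scalar function. Totals and contrasts for a group of units are linear functionals of that function. In both cases one hopes that errors along different rays will partly cancel.

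Averaging DEA scores does not achieve this, because their bias has the same order as their error. Kneip et al. (2015) and Simar et al. (2024) correct this bias for means over the sampled population. Our concern is with weights fixed by the analyst, and with the best accuracy that any estimator can reach.

The answer is known in two extreme cases. For a single ray and a smooth frontier, $n^{-2/(r+1)}$ is the classical rate of boundary estimation (Korostelev and Tsybakov, 1993). For integrals over a full-dimensional region, such as a volume, the rate is $n^{-(r+3)/(2r+2)}$ (Gayraud, 1997; Baldin and Reiß, 2016). The closest work is Reiß and Selk (2017), who find the minimax rate for a fixed square-integrable weight and a univariate Hölder boundary; Reiß and Wahl (2019) and Last and Molchanov (2022) extend their estimator. These results do not give the minimax risk for a growing set of rays, for a lower-dimensional family such as the input-saving directions, or for signed weights that change with $n$.

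This paper gives the minimax risk for all weights at once, under the assumptions of Section 3.1. These include a smooth density that is positive near the frontier. Theorem 4.1 identifies the risk, up to constants, with a weighted $L^2$ modulus of continuity. It is a counterpart for convex frontiers of the theorem of Donoho and Liu (1991) for Gaussian white noise. Here the noise level depends on the unknown frontier and varies along it. When curvature is bounded, the modulus reduces to that of a Gaussian model with sample size $n^{(r+3)/(r+1)}$.

The resulting rates differ from what regression would suggest. There, integrating over a $k$-dimensional manifold removes exactly $k$ dimensions (Chen and Gao, 2025). For a smooth frontier, the corresponding guess is the DEA rate with $r-k$ variables. We show that this rate is unattainable for every $k\ge1$.

The main step is the lower bound. Earlier proofs place random bumps on the frontier, at the scale resolved by the data, and the bumps themselves move the target. We use such bumps only to conceal a second perturbation, which may be much finer. Without smoothness, the bumps have to be fitted to an arbitrary concave function.

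Section 2 defines pooled distances, and Section 3 gives the model and the estimator. The main theorem is proved in Section 4 and made explicit in Section 5. Section 6 concludes. Two technical lemmas are proved in the Appendix.

## 2 Pooled Directional Distances

Let there be $p$ inputs $x$ and $q$ outputs $y$, and put $r=p+q$ and $m=r-1\geq 1$. We write $w=(-x,y)$, so that free disposability of the production set reads $\Psi-\mathbb R^r_+\subset\Psi$. The directional distance is
$$\delta(w\mid d)=\sup\{t: w+td\in\Psi\}.$$

Fix a point $w_0$, a direction $d_0\ge0$ whose coordinates sum to one, and an $r\times m$ matrix $V$ of rank $m$ whose columns each sum to zero. We consider two designs.

**Design I (many units, one direction).** Put
$$\phi(z)=\delta(w_0+Vz\mid d_0),\qquad \tau(z,u)=w_0+Vz+ud_0 .$$
Up to a linear change of coordinates, this is the representation in Section 4 of SVW. The unit $\tau(z,u)$ has distance $\phi(z)-u$.

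**Design II (one unit, many directions).** Suppose $w_0\in\Psi$, and for $u<0$ put
$$\phi(z)=-1/\delta(w_0\mid d_0+Vz),\qquad \tau(z,u)=w_0-(d_0+Vz)/u .$$

In both designs $\tau$ is a smooth one-to-one map that takes segments to segments, and $\tau(z,u)\in\Psi$ if and only if $u\le\phi(z)$. Hence $\phi$ is concave when $\Psi$ is convex. We call $\phi$ the frontier.

Fix a compact convex set $\Omega_0\subset\mathbb R^m$. For a non-zero finite signed measure $\nu$ on $\Omega_0$, the *pooled distance* is
$$\theta_\nu=\int\phi\,d\nu. \tag{2.1}$$
In Design I this covers, up to a known constant, every linear combination of the distances of given units. In Design II it determines the weighted harmonic means across directions. Section 5 also treats $\int G(\phi)\,d\nu$ for smooth increasing $G$, which covers arithmetic and geometric means across directions.

## 3 Non-parametric Estimation of Pooled Distances

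### 3.1 The Model

Let $\Omega_j$ be the closed $j$-neighborhood of $\Omega_0$. Since $V$ can be rescaled, these margins may be arbitrarily narrow in the original units. Fix $u_0<u_1<u_2$, all negative in Design II, and put $T=\tau(\Omega_3\times[u_0,u_2])$. Fix also $s\ge r(r-1)/4$, and a constant $M$ that is sufficiently large given these choices.

**Assumption 3.1.** *$\Psi$ is closed, convex and freely disposable, and $u_1\le\phi\le u_2$ on $\Omega_3$.*

**Assumption 3.2.** *The observations $W_1,\dots,W_n$ are iid with a density $f$ that vanishes outside $\Psi$. Within distance $1/M$ of $T$ we have $f=f^\circ 1_\Psi$, where $f^\circ$ has Hölder norm of order $s$ at most $M$, and $f^\circ\ge1/M$ on $T$.*

**Assumption 3.3.** *$\phi$ is twice continuously differentiable in the interior of $\Omega_3$, with Hessian of norm at most $M$.*

Let $\mathcal P_1$ be the set of pairs $(\Psi,f)$ satisfying Assumptions 3.1–3.2, and let $\mathcal P_2$ be the subset that also satisfies Assumption 3.3. The class $\mathcal P_2$ is a local, quantitative version of the model of SVW, with a smoother density.

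Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on the design and the quantities just fixed unless we say otherwise. In particular, they do not depend on $n$ or $\nu$. Throughout, $n$ exceeds such a constant, and $h=n^{-1/(r+1)}$.

Let $\mathcal C_1$ be the class of concave functions on $\Omega_2$ that are bounded by one in absolute value and are 1-Lipschitz. Let $\mathcal C_2$ be the subclass with 1-Lipschitz gradient. Both classes are convex and compact in the uniform norm. For $\beta=1,2$, the frontiers in $\mathcal P_\beta$ belong to $C\mathcal C_\beta$ for a constant $C$.

### 3.2 A Corrected DEA Estimator

For a concave $\phi$ on $\Omega_2$, write $\Delta\phi(z;v)=2\phi(z)-\phi(z+v)-\phi(z-v)$. Define the *resolution* at $z\in\Omega_1$ by
$$\gamma_\phi(z)=\min_{|v_1|,\dots,|v_m|\le1}\left\{\sum_{i=1}^m\Delta\phi(z;v_i)+\frac1{n|\det(v_1,\dots,v_m)|}\right\}. \tag{3.1}$$
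It balances the bending of the frontier over a small region against the spacing of the data below that region.

As a minimum of affine functions of $\phi$, the resolution is concave in $\phi$. It is also continuous in $\phi$, is at least $1/n$, and does not decrease when a concave function is added to $\phi$. For $\lambda>0$,
$$\min(1,\lambda)\gamma_\phi\le\gamma_{\lambda\phi}\le\max(1,\lambda)\gamma_\phi.$$
Taking $v_i=he_i$ shows that $\gamma_\phi\lesssim h^2$ on $\mathcal C_2$. Hadamard's inequality shows that $\gamma_\phi\gtrsim h^2$ whenever $\Delta\phi(z;v)\ge|v|^2$.

For a minimizer in (3.1), put $E_z=\operatorname{conv}(\pm v_1,\dots,\pm v_m)$. Let $L$ be an affine function supporting $\phi$ at $z$. Then $L-\phi$ is convex, non-negative, zero at $z$, and at most $\gamma_\phi(z)$ at the points $z\pm v_i$. Consequently
$$|E_z|\gtrsim\frac1{n\gamma_\phi(z)},\qquad 0\le L-\phi\le t\gamma_\phi(z)\ \text{ on } z+tE_z\quad(0\le t\le1). \tag{3.2}$$

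Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$. Let $\widehat\Psi$ be the DEA set of the first part, that is, its convex hull minus $\mathbb R^r_+$. Put
$$\widehat\phi(z)=\sup\big(\{u_1\}\cup\{u\in[u_1,u_2]:\tau(z,u)\in\widehat\Psi\}\big).$$
Then $u_1\le\widehat\phi\le\phi$.

**Lemma 3.1.** *(a) In $\mathcal P_1$, $\mathbb E(\phi-\widehat\phi)(z)\lesssim\gamma_\phi(z)$ for $z\in\Omega_1$. (b) For $\phi\in\mathcal C_1$, $\int_{\Omega_1}\gamma_\phi^{\,r+1}\lesssim n^{-2}$.*

*Proof.* Part (b) follows from Lemma A.1. For (a), write $\gamma=\gamma_\phi(z)$ and cut $z+E_z$ into its $2^m$ orthant simplices. For $t\le u_1-u_0$, the layer of depth $t$ under the frontier over any one simplex has probability $\gtrsim t/(n\gamma)$.

If each layer contains an observation, then $z$ is a convex combination of their $z$-coordinates, and (3.2) gives $\widehat\phi(z)\ge\phi(z)-\gamma-t$. Hence
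$$\Pr\big(\phi(z)-\widehat\phi(z)>\gamma+t\big)\le2^me^{-ct/\gamma}.$$
Since $\phi-\widehat\phi\le u_2-u_1$, this holds for all $t>0$ after decreasing $c$. Integrate over $t$. ∎

The second part of the sample is used to estimate $f$. Let $K_0$ be a bounded kernel on $[0,1]^r$ with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. With $h_f=n^{-1/(2s+r)}$, put
$$\widehat f(w)=\max\Big\{\frac1M,\ \frac1{n_1h_f^r}\sum_iK_0\Big(\frac{w-W_i}{h_f}\Big)\Big\}.$$
By free disposability, the kernel window at any $w\in T\cap\Psi$ lies in $\Psi$. The usual bias and variance calculation therefore gives $\mathbb E|f(w)/\widehat f(w)-1|\lesssim n^{-s/(2s+r)}$ at such points.

Let $a\in L^2(\Omega_1)$, and let $G$ be a fixed $C^2$ function on $[u_1,u_2]$ with $G'>0$. With $j_\tau$ the absolute Jacobian of $\tau$, define
$$\widehat\theta_a=\int aG(\widehat\phi)+\frac1{n_1}\sum_i\frac{a(Z_i)G'(U_i)\,1\{U_i>\widehat\phi(Z_i)\}}{j_\tau(Z_i,U_i)\,\widehat f(W_i)}. \tag{3.3}$$
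The sum runs over those $W_i=\tau(Z_i,U_i)$ in the third part with $(Z_i,U_i)\in\Omega_1\times[u_1,u_2]$. It is a weighted count of units that are super-efficient relative to the first part. This form of correction is due to Gayraud (1997). Constants may depend on $G$, and $G$ is the identity unless stated otherwise.

**Lemma 3.2.** *In $\mathcal P_1$, $\ \mathbb E\big|\widehat\theta_a-\int aG(\phi)\big|\lesssim\big(n^{-1}\int a^2\gamma_\phi\big)^{1/2}$.*

*Proof.* Condition on the first two parts. The variance is $\lesssim n^{-1}\int a^2(\phi-\widehat\phi)$, whose expectation is bounded by Lemma 3.1(a). The bias is
$$\int a(z)\int_{\widehat\phi(z)}^{\phi(z)}G'(u)\,(f/\widehat f-1)(\tau(z,u))\,du\,dz .$$
By independence and Lemma 3.1, its expected absolute value is at most a constant times
$$n^{-s/(2s+r)}\int|a|\gamma_\phi\ \lesssim\ n^{-s/(2s+r)-1/(r+1)}\Big(\int a^2\gamma_\phi\Big)^{1/2}.$$
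The condition $s\ge r(r-1)/4$ is equivalent to $s/(2s+r)+1/(r+1)\ge1/2$. ∎

## 4 Minimax Theory

Define the modulus
$$\omega_\beta(\nu)=\sup\Big\{\int g\,d\nu:\ \phi+g\in\mathcal C_\beta,\ \ \phi-g\in\mathcal C_\beta,\ \ n\int_{\Omega_1}\frac{g^2}{\gamma_\phi}\le1\Big\}. \tag{4.1}$$
The supremum is over pairs $(\phi,g)$, and it is positive and finite. If the constraints hold with $C\mathcal C_\beta$ in place of $\mathcal C_\beta$ and $C\ge1$ in place of $1$, then $(\phi/C,g/C)$ is feasible. We use this rescaling without comment.

**Theorem 4.1.** *Let $\beta\in\{1,2\}$. In either design there are constants $c,C,n_0$ such that, for all $n\ge n_0$ and every non-zero finite signed measure $\nu$ on $\Omega_0$,*
$$\inf_{\widehat\theta}\ \sup_{\mathcal P_\beta}\ \Pr\big(|\widehat\theta-\theta_\nu|\ge c\,\omega_\beta(\nu)\big)\ge\frac14, \tag{4.2}$$
*where the infimum is over all estimators. Moreover, for a suitable non-random $a$,*
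$$\sup_{\mathcal P_\beta}\ \mathbb E|\widehat\theta_a-\theta_\nu|\le C\,\omega_\beta(\nu). \tag{4.3}$$

Thus the minimax mean absolute error is of order $\omega_\beta(\nu)$. With bounded curvature the modulus simplifies.

**Corollary 4.1.** *In $\mathcal P_2$, uniformly in $\nu$, the minimax mean absolute error is of order*
$$\sup\Big\{\int g\,d\nu:\ \|g\|_{C^{1,1}(\Omega_2)}\le1,\ \ \|g\|_{L^2(\Omega_1)}\le n^{-(r+3)/(2r+2)}\Big\}.$$

*Proof.* For one inequality use $\gamma_\phi\lesssim h^2$ on $\mathcal C_2$, noting that $h^2/n=n^{-(r+3)/(r+1)}$. For the other take $\phi=-|z|^2$, for which $\gamma_\phi\asymp h^2$. ∎

This is the modulus of Donoho and Liu (1991) for white noise of level $n^{-(r+3)/(2r+2)}$. In the rest of the section, $\omega=\omega_\beta(\nu)$.

### 4.1 Proof of the Upper Bound

We use a duality argument, as is customary for linear functionals. What makes it available here is the concavity of $\gamma_\phi$ in $\phi$.

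**Lemma 4.1.** *There is an $a\in L^2(\Omega_1)$ such that, for all $\phi\in\mathcal C_\beta$,*
$$\Big|\int\phi\,d\nu-\int a\phi\Big|\le4\omega,\qquad \frac1n\int a^2\gamma_\phi\le8\omega^2 .$$

*Proof.* For $\phi_+,\phi_-\in\mathcal C_\beta$, put $\phi=(\phi_++\phi_-)/2$, $g=(\phi_+-\phi_-)/2$ and
$$\mathcal L(a;\phi_+,\phi_-)=\int g\,d\nu-\int ag+\frac1{4n\omega}\int a^2\gamma_\phi .$$
This is continuous and convex in $a$. It is continuous and concave in $(\phi_+,\phi_-)$, which ranges over a compact convex set. By the minimax theorem of Sion (1958), $\inf_a\sup\mathcal L=\sup\inf_a\mathcal L$.

Put $Q=n\int_{\Omega_1}g^2/\gamma_\phi$. Pointwise minimization gives $\inf_a\mathcal L=\int g\,d\nu-\omega Q$. The pair $(\phi,g/\max(1,\sqrt Q))$ is feasible in (4.1), so
$$\inf_a\mathcal L\le\omega\{\max(1,\sqrt Q)-Q\}\le\omega.$$
Hence some $a$ has $\mathcal L\le2\omega$ for all pairs. Taking $\phi_+=\phi_-$ gives the second claim, and taking one of $\phi_\pm$ equal to zero gives the first. ∎

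Lemmas 3.2 and 4.1 prove (4.3).

### 4.2 Proof of the Lower Bound

Choose a feasible pair $(\phi,g)$ in (4.1) with $\int g\,d\nu\ge\omega/2$. We hide $g$ under a random background and then show that the background hardly moves $\theta_\nu$.

**Step 1: The signal and the background.** We construct concave functions $\Phi,\Phi_0$ on $\mathbb R^m$ and a function $\widetilde g$ supported in $\Omega_1$. With $\gamma=\gamma_\Phi$, they will satisfy
$$\Phi+\widetilde g\ \text{ is concave},\qquad \int\widetilde g\,d\nu\ge\frac\omega4,\qquad n\int\frac{\widetilde g^{\,2}}\gamma\lesssim1. \tag{4.4}$$
We also construct finitely many continuous functions $b_j\ge0$, supported in $\Omega_2$, with the following properties.

- (B1) Each $\Phi_0-b_j$ is concave.
- (B2) $\int b_j\lesssim1/n$ and $b_j\lesssim\gamma$.
- (B3) $\max_jb_j\gtrsim\gamma$ on $\Omega_1$.
- (B4) Each support meets at most $N-1$ others, where $N$ is a constant.

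Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $\Omega_0$ and supported in the interior of $\Omega_1$.

For $\beta=1$, extend $\phi$ to a concave 1-Lipschitz function on $\mathbb R^m$ and put $\widetilde g=\chi g$. In the sense of distributions,
$$\nabla^2(\phi+\chi g)=(1-\chi)\nabla^2\phi+\chi\nabla^2(\phi+g)+\nabla\chi\nabla g'+\nabla g\nabla\chi'+g\nabla^2\chi .$$
The first two terms are negative semidefinite and the others are bounded. So (4.4) holds with $\Phi=\phi-A|z|^2$ for a constant $A\ge1$, since $\gamma_\Phi\ge\gamma_\phi$. Lemma A.1 supplies $\Phi_0$ and the $b_j$, with $|\Phi-\Phi_0|\le1$.

For $\beta=2$, let $\widetilde g$ be a sufficiently fine mollification of $\chi g$, and put $\Phi=\Phi_0=-A|z|^2$. Since $\gamma_\phi\lesssim h^2\asymp\gamma$, (4.4) holds for a large constant $A$. Let $K$ be a smooth symmetric probability density that is positive exactly on the open unit ball. Put $b_j=ch^2K((z-z_j)/h)$, where the $z_j$ are the points of a grid of mesh $h/(2\sqrt m)$ within $h/2$ of $\Omega_1$. Properties (B1)–(B4) hold for small $c$.

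For $\xi_j\in[0,1]$, put $R_\xi=\sum_j(1-\xi_j)b_j$. Near any point at most $N$ of the $b_j$ are non-zero. For $\kappa\le1/N$, the function $\Phi_0-\kappa R_\xi$ is therefore locally a convex combination of $\Phi_0$ and the $\Phi_0-b_j$, and so it is concave. On $\Omega_2$, the functions $\Phi$, $\Phi_0$ and $\Phi_0-R_\xi/N$ belong to $C\mathcal C_\beta$.

For $e\in\{0,1\}$ and constants $\eta,\lambda\in(0,1]$, consider the concave frontiers
$$\phi_{e,\xi}=u_*+\eta\,\big(\Phi+e\lambda\widetilde g+\Phi_0-\kappa R_\xi\big),\qquad u_*=\frac{u_1+u_2}2. \tag{4.5}$$
The prior under hypothesis $e$ takes the $\xi_j$ independent, with density $2(1-t)$ on $[0,1]$.

**Step 2: The frontiers belong to the model.** Write $w-w_0=V\zeta+td_0$, so that $t$ is the sum of the coordinates of $w-w_0$. To each affine function $\alpha+\pi'z$ supporting $\phi_{e,\xi}$ at a point of $\Omega_4$, associate the half-space
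$$t-\pi'\zeta\le\alpha\quad\text{(Design I)},\qquad -\alpha t-\pi'\zeta\le1\quad\text{(Design II)}.$$
Let $\Psi$ be the intersection of these half-spaces. Its frontier on $\Omega_4$ is $\phi_{e,\xi}$. We have $\pi=O(\eta)$ and $\alpha=u_*+O(\eta)$, so for a small constant $\eta$ all the normals have positive coordinates. Assumption 3.1 then holds, and so does Assumption 3.3 when $\beta=2$.

Fix a smooth function $f_*\ge0$ that equals $1/j_\tau$ on $T$ and has compact support in the image under $\tau$ of $\{z\in\operatorname{int}\Omega_4\}$. Take $f$ proportional to $f_*1_\Psi$. The normalizing constant is bounded above and below, so Assumption 3.2 holds.

Consider a Poisson process with intensity $\rho f_*1_\Psi$, where $\rho=2n/(|\Omega_3|(u_1-u_0))$. With probability at least $15/16$ it has at least $n$ points. In that event the first $n$ points, in random order, are an iid sample from $f$. In the coordinates $(z,u)$, the process has constant intensity $\rho$ on $\{z\in\Omega_3,\ u_0\le u\le\phi_{e,\xi}(z)\}$. Its law elsewhere does not depend on $(e,\xi)$.

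**Step 3: The hypotheses cannot be distinguished.** Let $P_e$ be the law of the process, averaged over $\xi$. Let $H$ denote Hellinger distance, with $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

By (B4), the indices $j$ can be given $N$ colors so that supports of the same color are disjoint. Partition $\Omega_1$ into Borel sets $Q_j$ on which $b_j$ is the largest bump. Pass from $P_0$ to $P_1$ in $N$ steps, each time adding $\eta\lambda\widetilde g$ on the sets $Q_j$ of one color. The intermediate frontiers need not be concave, since they serve only in the triangle inequality.

In a given step, condition on the $\xi_j$ of the other colors. The parts of the process over the supports of the current color are then independent. The squared distance $H^2$ is jointly convex, and it is subadditive over independent components. Lemma A.2, (B2), (B3) and (4.4) therefore bound the squared distance for this step by a constant times
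$$\sum_j\rho\int_{Q_j}\frac{(\eta\lambda\widetilde g)^2}{\eta\kappa b_j}\ \lesssim\ \frac{\lambda^2}\kappa\,n\int\frac{\widetilde g^{\,2}}\gamma\ \lesssim\ \frac{\lambda^2}\kappa .$$
Taking $\lambda=c_1\sqrt\kappa$, with $c_1$ small and independent of $\kappa$, gives $H(P_0,P_1)\le1/4$.

**Step 4: The targets are separated.** Take $a$ from Lemma 4.1. Since $R_\xi$ is a difference of two members of $C\mathcal C_\beta$, we have $|\int R_\xi\,d\nu-\int aR_\xi|\lesssim\omega$ for every $\xi$. By Cauchy–Schwarz, (B2) and (B4),
$$\operatorname{Var}\int aR_\xi\le\sum_j\Big(\int b_j\Big)\Big(\int a^2b_j\Big)\lesssim\frac1n\int a^2\gamma\lesssim\omega^2 .$$
Hence
$$\operatorname{Var}\int R_\xi\,d\nu\lesssim\omega^2. \tag{4.6}$$

The two prior means of $\theta_\nu$ differ by $S\ge\eta c_1\sqrt\kappa\,\omega/4$, while the prior standard deviations are $\lesssim\eta\kappa\omega$. Fix $\kappa$ so small that the standard deviations are at most $S/16$. Under each prior, $\theta_\nu$ is then within $S/4$ of its mean with probability at least $15/16$.

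The two error probabilities of any test of $P_0$ against $P_1$ sum to at least $3/4$. So under one of the priors, any estimator is at least $S/2$ from the prior mean with probability at least $3/8$. Removing the two exceptional events of probability $1/16$ leaves $|\widehat\theta-\theta_\nu|\ge S/4$ with probability at least $1/4$. This proves (4.2). ∎

## 5 Explicit Rates

In this section $\nu$ is a probability measure, and the target is $\int G(\phi)\,d\nu$ with $G$ as in Section 3.2. In Design II, $G(u)=-1/u$ gives the arithmetic mean of the distances across directions. Risk means minimax mean absolute error.

**Theorem 5.1.** *Let $\nu$ be uniform on $J$ points of $\Omega_0$ whose mutual distances are at least $2n^{-1/(r+1)}J^{-1/(r+3)}$. Uniformly in $J$ and in the points, the risk in $\mathcal P_2$ is of order*
$$n^{-2/(r+1)}J^{-2/(r+3)} .$$

**Theorem 5.2.** *Let $\nu$ be uniform on a fixed $k$-dimensional compact convex subset of $\Omega_0$, where $0\le k\le r-1$, and put $l=r-1-k$. With constants that may depend on this subset, the risk is of order*
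$$n^{-\frac{2(r+3)}{(r+1)(l+4)}}\ \text{ in }\mathcal P_2,\qquad\qquad n^{-\frac{r+l+3}{(l+2)(r+l+1)}}\ \text{ in }\mathcal P_1 .$$

*Proof of Theorems 5.1 and 5.2.* Put $K_t=t^{-m}K(\cdot/t)$ and $a=\nu*K_t$, with $t\le1$. By Lemma 3.2 and the usual bound on smoothing bias, the error of $\widehat\theta_a$ in $\mathcal P_\beta$ is at most a constant times
$$t^\beta+\Big(n^{-1}\int a^2\gamma_\phi\Big)^{1/2}. \tag{5.1}$$
In each case we choose $t$ so that (5.1) is $\lesssim t^\beta$. We then exhibit a feasible pair in (4.1) with $g\ge0$ and $\int g\,d\nu\gtrsim t^\beta$.

*Bounded curvature.* Put $v=Jt^m$ for Theorem 5.1 and $v=t^l$ for Theorem 5.2. Choose $t$ so that $t^4v=h^2/n$. Then $t^2$ is the stated rate. We have $a\lesssim1/v$ and $\int a=1$, so (5.1) is $\lesssim t^2$.

The $t$-neighborhood $\mathcal N$ of the support of $\nu$ has volume $\lesssim v$. The function $g=t^2K_t*1_{\mathcal N}$ equals $t^2$ on that support, has bounded $C^2$ norm, and satisfies $\int g^2\lesssim t^4v=h^2/n$. Pair it with $\phi=-A|z|^2$ for a large constant $A$, and rescale.

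*No smoothness, upper bound.* Put $\gamma_*=n^{-2/(m+l+2)}$ and $t=(\gamma_*/n)^{1/(l+2)}$, which is the stated rate. The function $\gamma=\gamma_\phi$ is bounded and Lipschitz on $\Omega_1$. It is therefore comparable to $\gamma(z)$ within distance $c\gamma(z)$ of $z$, and
$$\gamma(z)^{m+l+2}\lesssim\int_{\Omega_1}1\{|z'-z|\le C\gamma(z')\}\,\gamma(z')^{l+2}\,dz' .$$
The probability measure $a(z)\,dz$ gives mass $\lesssim\varrho^k$ to every ball of radius $\varrho$. Integrating against it and using Lemma 3.1(b),
$$\int a\gamma^{m+l+2}\lesssim\int_{\Omega_1}\gamma^{m+2}\lesssim n^{-2}.$$
Jensen's inequality gives $\int a\gamma\lesssim\gamma_*$. Since $a\lesssim t^{-l}$, we obtain $n^{-1}\int a^2\gamma\lesssim\gamma_*/(nt^l)=t^2$.

*No smoothness, the perturbation.* Let $\zeta(z)$ be the distance from $z$ to the affine hull of the support of $\nu$. Put
$$\phi_+=-\zeta-|z|^2,\qquad\phi_-=-\max(t,\zeta)-|z|^2 .$$
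Their half-difference is $g=(t-\zeta)_+/2$, so $\int g\,d\nu=t/2$. Their average $\phi$ satisfies $\gamma_\phi\ge\gamma_{\phi_+}/2$.

Suppose $\zeta(z)\le t$, and write $\gamma=\gamma_{\phi_+}(z)$. Each minimizing vector in (3.1) has length at most $\sqrt\gamma$, and its component orthogonal to the affine hull has length at most $\gamma+t$. Hence
$$1/n\lesssim\gamma^{1+k/2}(\gamma+t)^l.$$
Now $1/n=\gamma_*^{1+k/2+l}$, which also shows that $t\le\gamma_*$. It follows that $\gamma\gtrsim\gamma_*$. Therefore $n\int_{\Omega_1}g^2/\gamma_\phi\lesssim nt^{l+2}/\gamma_*=1$, and the pair is feasible after rescaling.

*Conclusion.* For the identity $G$, Theorem 4.1 now shows that both the risk and $\omega_\beta(\nu)$ are of order $t^\beta$.

For general $G$, repeat Section 4.2 with the pair just constructed. The factor $1/2$ at the start of that section is replaced by another constant, and only Step 4 changes. Since $\widetilde g\ge0$ and $\nu\ge0$, the prior means still differ by $\gtrsim\eta\lambda\omega$. Changing one $\xi_j$ changes the target by $\lesssim\eta\kappa\int b_j\,d\nu$. By the Efron–Stein inequality and (4.6), the prior variances are
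$$\lesssim\eta^2\kappa^2\sum_j\Big(\int b_j\,d\nu\Big)^2\asymp\eta^2\kappa^2\operatorname{Var}\int R_\xi\,d\nu\lesssim\eta^2\kappa^2\omega^2,$$
as before. ∎

In $\mathcal P_2$, the cases $k=0$ and $k=r-1$ recover the two known rates. Between them, neither standard construction is sharp. A two-point comparison along a tube gives the lower bound $n^{-2/(l+2)}$, which is the DEA rate with $r-k$ variables. Independent bumps of width $h$ give $n^{-(k+4)/(2r+2)}$. For $0<k<r-1$, both are smaller than the true risk by a power of $n$.

Averaging over all input-saving directions corresponds to $k=p-1$ and $l=q$. If the assumptions of $\mathcal P_2$ hold around these directions, the error is of smaller order than $n^{-2/(q+4)}$, however many inputs there are. The required smoothness of the density does grow with $r$.

The mutual fund example of SVW has three inputs and one output, so our condition on the density is $s\ge3$. Table 1 lists the optimal exponents for these dimensions. Pooling over the input-saving directions ($k=2$) beats the root-$n$ rate when curvature is bounded, but not otherwise.

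**Table 1:** Exponent $\alpha$ in the minimax risk $n^{-\alpha}$, for $r=4$

| Dimension $k$ of the family | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Bounded curvature ($\mathcal P_2$) | 2/5 | 7/15 | 14/25 | 7/10 |
| No smoothness ($\mathcal P_1$) | 1/4 | 9/28 | 4/9 | 7/10 |

## 6 Conclusions

Pooling directional distances can improve on the rate obtained by SVW. Under Assumptions 3.1–3.2, with or without Assumption 3.3, the modulus (4.1) measures the possible improvement for every choice of weights, up to constants.

The lower bounds use infinitely smooth densities on $\Psi$, so they also apply to larger classes of merely continuous densities. The upper bounds use $s\ge r(r-1)/4$, and we do not claim that this condition is the weakest possible. The estimator is tuned to the class $\mathcal P_\beta$. Adaptation, exact constants, limiting distributions and constant returns to scale are not treated here.

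## A Appendix: Technical Lemmas

The first lemma is a version of the cap covering of Bárány and Larman (1988), adapted to give bumps that can be varied independently. Its last step uses Aleksandrov's gradient-image argument (see Gutiérrez, 2001).

We use three standard facts about a bounded convex set $B\subset\mathbb R^m$ with non-empty interior (see Schneider, 2014, for the first two).

- If the centroid of $B$ is the origin, then $-B\subset mB$.
- $|B-B|\le\binom{2m}m|B|$ (the Rogers–Shephard inequality).
- The closure of $B$ contains vectors with $|\det(v_1,\dots,v_m)|\ge2^{-m}|B|$. To see this, maximize the determinant and apply Cramer's rule.

**Lemma A.1.** *Let $\Phi=\phi-A|z|^2$, where $\phi$ is concave and 1-Lipschitz on $\mathbb R^m$ and $A\ge1$ is a constant. Define $\gamma=\gamma_\Phi$ on $\mathbb R^m$ by (3.1). There are a concave $\Phi_0$ with $|\Phi-\Phi_0|\le1$, and finitely many continuous $b_j\ge0$ supported in $\Omega_2$, that satisfy (B1)–(B4). Moreover, $\int_{\Omega_1}\gamma^{m+2}\lesssim n^{-2}$.*

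Since $\gamma_\phi\le\gamma_\Phi$, this implies Lemma 3.1(b).

*Proof.* Taking $v_i=n^{-1/(m+1)}e_i$ shows that $\gamma\lesssim n^{-1/(m+1)}$ everywhere. For $y\in z+E_z/2$, use in (3.1) the minimizing vectors at $z$, halved. By (3.2),
$$\gamma(y)\le(2m+2^m)\gamma(z). \tag{A.1}$$

A *cap* is a non-zero function $\psi=(\Phi-L)_+$ with $L$ affine. Its base $B=\{\psi>0\}$ is bounded, open and convex. Write $D(\psi)=B-B$.

*Step 1: A cap at each point.* Fix $z$ and put $t=\gamma(z)/(4m)$. Among caps with $\psi(z)=t$, choose one, $\psi_z$, that minimizes $\int\psi$. The integral is a differentiable, coercive function of the slope of $L$. Its derivative vanishes exactly when $z$ is the centroid of the base $B_z$. Hence $(B_z-z)/m$ lies in the symmetric set $(B_z-z)\cap(z-B_z)$.

For $v$ in this symmetric set,
$$2|v|^2\le\Delta\Phi(z;v)\le2t .$$
So $B_z$ lies within distance $m\sqrt t<1$ of $z$. Choosing vectors of maximal determinant in the closure of the symmetric set gives $\gamma(z)\le2mt+C/(n|B_z|)$. Therefore, using Jensen's inequality for the second bound,
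$$|B_z|\lesssim\frac1{n\gamma(z)},\qquad\int\psi_z\le t|B_z|\le\frac{C_0}n. \tag{A.2}$$
Put $D_z=D(\psi_z)$.

*Step 2: The shape of a cap.* Suppose $\int\psi\le C_0/n$ and $\psi(y)\ge\sigma\gamma(y)$, where $0<\sigma\le1$. We claim that, with constants depending on $\sigma$,
$$\max\psi\asymp\gamma(y),\qquad|E_y|\asymp\frac1{n\gamma(y)},\qquad\frac\sigma2E_y\subset D(\psi)\subset CE_y. \tag{A.3}$$

Let $L_y$ support $\Phi$ at $y$. On a half of $y+(\sigma/2)E_y$, the affine function $L_y-L$ is at least its value $\psi(y)$ at $y$. By (3.2), this half lies in $B$. This gives the first inclusion, and also $|B|\gtrsim|E_y|$.

Concavity gives $\int\psi\ge|B|\max\psi/(m+1)$. Hence
$$\gamma(y)|E_y|\lesssim|B|\max\psi\lesssim1/n\lesssim\gamma(y)|E_y| .$$
The first two claims follow, together with $|D(\psi)|\lesssim|B|\lesssim|E_y|$.

Finally, let $v_i$ be the minimizing vectors at $y$, and suppose $\sum_it_iv_i\in D(\psi)$. For each $i$, this vector and the $(\sigma/2)v_j$, $j\ne i$, span a cross-polytope in $D(\psi)$ of volume $(\sigma/2)^{m-1}|t_i||E_y|$. So $|t_i|\lesssim1$, which proves the second inclusion.

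*Step 3: The covering.* We have $D_z\subset(m+1)(B_z-z)$. By concavity, $\psi_z\ge\psi_z(z)/2$ on $z+D_z/(2m+2)$. Combining this with (A.3) at $y=z$ and (A.1), we find constants $\lambda_0,\sigma_0\in(0,1]$ such that
$$\psi_z\ge\sigma_0\gamma\quad\text{on }z+\lambda_0D_z. \tag{A.4}$$
If two such sets, centered at $z$ and $z'$, have a common point, then (A.3) at that point gives $D_z\subset C_1D_{z'}$.

Put $\lambda_1=\lambda_0/(1+C_1)$. Choose a maximal family of points $z_j\in\Omega_1$ for which the sets $z_j+\lambda_1D_{z_j}$ are disjoint. The family is finite, because these sets have volume $\gtrsim1/n$. Abbreviate $\psi_j=\psi_{z_j}$ and $D_j=D_{z_j}$.

For any $z\in\Omega_1$, the set $z+\lambda_1D_z$ meets some $z_j+\lambda_1D_j$. Then $z\in z_j+\lambda_0D_j$, and so
$$\max_j\psi_j\ge\sigma_0\gamma\quad\text{on }\Omega_1. \tag{A.5}$$

*Step 4: The bumps.* Put $\Gamma=\sup_{z\in\mathbb R^m}\psi_z$. By construction and (A.3), $\gamma/(4m)\le\Gamma\le C_2\gamma$ for a constant $C_2\ge1$. The function $\Phi-\Gamma$ is an infimum of concave functions, and so is concave. With $\sigma_1=\sigma_0/(2C_2)$, define
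$$\Phi_0=\Phi-\sigma_1\Gamma,\qquad b_j=(\psi_j-\sigma_1\Gamma)_+ .$$
Then $\Phi_0$ is concave and $|\Phi-\Phi_0|\le1$. If $L_j$ is the affine function defining $\psi_j$, then $b_j=(\Phi_0-L_j)_+$ and $\Phi_0-b_j=\min(\Phi_0,L_j)$. This proves (B1). Property (B2) follows from (A.2) and $b_j\le\Gamma$, and (B3) follows from (A.5).

On the support of $b_j$ we have $\psi_j\ge\sigma_1\gamma/(4m)$. If the supports of $b_i$ and $b_j$ meet, (A.3) therefore gives $D_i\subset CD_j$ and $D_j\subset CD_i$. Also $z_i-z_j\in D_i+D_j$. For fixed $j$, the corresponding disjoint sets $z_i+\lambda_1D_i$ thus lie in $z_j+C'D_j$, and each has volume $\gtrsim|D_j|$. Their number is bounded, which proves (B4).

*Step 5: The moment bound.* By (A.4), $b_j(z_j)\ge\sigma_0\gamma(z_j)/2$. Suppose a slope $\pi$ satisfies $|\pi'v|<b_j(z_j)$ for all $v$ in the closure of $D_j$. On the boundary of $\{b_j>0\}$, the function $b_j(y)-\pi'(y-z_j)$ is smaller than at $z_j$. It therefore has an interior maximum, at which $\nabla L_j+\pi$ is a supergradient of $\Phi_0$.

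By (A.3), these slopes $\pi$ fill a set of volume $\gtrsim\gamma(z_j)^m/|E_{z_j}|\asymp n\gamma(z_j)^{m+1}$. All supergradients of $\Phi_0$ over $\Omega_2$ lie in a ball of constant radius. Almost every slope is a supergradient at no more than one point, because the conjugate of $\Phi_0$ is differentiable almost everywhere. By (B4),
$$\sum_jn\gamma(z_j)^{m+1}\lesssim1 .$$

The sets $\{\psi_j\ge\sigma_0\gamma\}$ cover $\Omega_1$. By (A.2) and (A.3), the $j$th has volume $\lesssim1/(n\gamma(z_j))$, and $\gamma\asymp\gamma(z_j)$ on it. Hence
$$\int_{\Omega_1}\gamma^{m+2}\lesssim n^{-1}\sum_j\gamma(z_j)^{m+1}\lesssim n^{-2}.\qquad∎$$

The second lemma shows that, under one random bump, a shift of the frontier has a quadratic cost in squared Hellinger distance.

**Lemma A.2.** *Let $F$, $g$ and $b>0$ be bounded measurable functions on a bounded Borel set in $\mathbb R^m$, with $F-|g|\ge u_0$ and $\rho\int b\le C_0$. Let $\xi$ have density $2(1-t)$ on $[0,1]$. Let $P^g$ be the law, averaged over $\xi$, of a Poisson process with intensity $\rho$ on $\{u_0\le u\le F+\xi b+g\}$. Then*
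$$H^2(P^g,P^0)\le C\rho\int\frac{g^2}b,$$
*where $C$ depends only on $C_0$.*

*Proof.* Put $\mu=\rho\int b$ and $Q=\rho\int g^2/b$. We may assume $Q\le1$. Then $\rho\int|g|\le\sqrt{\mu Q}$ is bounded.

Only the layer $\{-|g|\le u-F\le b+|g|\}$ matters. As reference measure, take the law of the Poisson process with intensity $\rho$ on this whole layer. For a configuration of points $(Z_i,U_i)$, put
$$t_g=\max_i\frac{U_i-F(Z_i)-g(Z_i)}{b(Z_i)},\qquad \Lambda(t)=\mathbb E\big[e^{-\mu\xi}1\{\xi\ge t\}\big],$$
with $t_g=-\infty$ for the empty configuration. Define $t_0$ in the same way with $g=0$. The densities of $P^g$ and $P^0$ are
$$C_*e^{-\rho\int g}\Lambda(t_g)\quad\text{and}\quad C_*\Lambda(t_0),\qquad C_*=e^{\rho\int(b+|g|)}\lesssim1 .$$

The function $\Lambda$ is continuous, and is constant on each side of $[0,1]$. On $(0,1)$ it satisfies $\Lambda(t)\ge e^{-\mu}(1-t)^2$ and $|\Lambda'(t)|\le2(1-t)$. So $\sqrt\Lambda$ is bounded by one and is Lipschitz with constant $e^{\mu/2}$.

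For a non-empty configuration, $|t_g-t_0|\le\max_i|g(Z_i)|/b(Z_i)$. The squared difference of the square roots of the densities is therefore at most a constant times
$$\Big(\rho\int g\Big)^2+\sum_i\min\Big\{1,\frac{g(Z_i)^2}{b(Z_i)^2}\Big\}.$$
Its expectation under the reference measure is at most
$$\mu Q+\rho\int(b+2|g|)\min(1,g^2/b^2)\le(\mu+3)Q.\qquad∎$$

## References

Baldin, N. and M. Reiß (2016), Unbiased estimation of the volume of a convex body, *Stochastic Processes and their Applications* 126, 3716–3732.

Bárány, I. and D. G. Larman (1988), Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35, 274–291.

Chambers, R. G., Y. Chung, and R. Färe (1998), Profit, directional distance functions, and Nerlovian efficiency, *Journal of Optimization Theory and Applications* 98, 351–364.

Chen, X. and W. Y. Gao (2025), Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

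Donoho, D. L. and R. C. Liu (1991), Geometrizing rates of convergence, III, *Annals of Statistics* 19, 668–701.

Gayraud, G. (1997), Estimation of functionals of density support, *Mathematical Methods of Statistics* 6, 26–46.

Gutiérrez, C. E. (2001), *The Monge–Ampère Equation*, Boston: Birkhäuser.

Kneip, A., L. Simar, and P. W. Wilson (2015), When bias kills the variance: Central limit theorems for DEA and FDH efficiency scores, *Econometric Theory* 31, 394–422.

Korostelev, A. P. and A. B. Tsybakov (1993), *Minimax Theory of Image Reconstruction*, New York: Springer.

Last, G. and I. Molchanov (2022), Poisson hulls. arXiv:2212.02150.

Reiß, M. and L. Selk (2017), Efficient estimation of functionals in nonparametric boundary models, *Bernoulli* 23, 1022–1055.

Reiß, M. and M. Wahl (2019), Functional estimation and hypothesis testing in nonparametric boundary models, *Bernoulli* 25, 2597–2619.

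Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition, Cambridge: Cambridge University Press.

Simar, L., A. Vanhems, and P. W. Wilson (2011), Statistical inference for DEA estimators of directional distances. Technical report 11037, IAP Statistics Network.

Simar, L., V. Zelenyuk, and S. Zhao (2024), Central limit theorems for directional distance functions with and without undesirable outputs. LIDAM discussion paper ISBA 2024/10, Université Catholique de Louvain.

Sion, M. (1958), On general minimax theorems, *Pacific Journal of Mathematics* 8, 171–176.

Wang, K., Y. Xian, C.-Y. Lee, Y.-M. Wei, and Z. Huang (2017), On selecting directions for directional distance functions in a non-parametric framework: A review. CEEP-BIT working paper 99, Beijing Institute of Technology.
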